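\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of Local Optimality\\ for the Iterative Spectral Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iterative Spectral Method (ISM) of Wu et al.\ searches for the subspace in which an alternative clustering of a dataset lies. Their main theorem states that, under an eigengap inequality, a fixed point of ISM satisfies the 1st and 2nd order necessary conditions for a local minimum. We prove this theorem without computing a Hessian. Under the same inequality, one four-line comparison of objective values shows that the fixed point \emph{is} a local minimum, and the necessary conditions follow. For a wide enough kernel, the same four lines show that the minimum is global.
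\end{abstract}

\section{Introduction}

A dataset can often be partitioned in more than one meaningful way. Alternative clustering starts from one such partition and looks for another. Kernel Dimension Alternative Clustering (KDAC)~\cite{niu} does so by learning a projection of the data, which requires minimizing a non-convex cost over matrices with orthonormal columns. Wu, Ioannidis, Sznaier, Li, Kaeli and Dy~\cite{wu} introduced the Iterative Spectral Method (ISM) for this task. Their Theorem~1 guarantees that a fixed point of ISM meets the 1st and 2nd order necessary conditions for a local minimum, provided the kernel bandwidth satisfies an explicit inequality.

The work in their proof lies in the 2nd order condition, which takes three sublemmas. One computes the Hessian of the Lagrangian, splits each tangent direction into two blocks, and shows that one block is skew-symmetric. Two separate trace calculations then remove this block from the eigenvalue terms and from the kernel term, after which the remaining terms are bounded. These cancellations occur because the cost depends on a matrix $W$ only through the projector $WW^T$. If we compare the cost at two projectors, there is nothing to cancel.

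\medskip
\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We give a \emph{short, self-contained proof} of \cite[Theorem~1]{wu}, with exactly the same inequality on the bandwidth. It needs no formula for the Hessian and no splitting of tangent directions. Its only estimates are $|1-e^{-t}-t|\le t^2$ for $|t|\le1$, Cauchy--Schwarz, and the ordering of the eigenvalues.
\item The proof has a \emph{stronger conclusion}: the fixed point is a local minimum, including when the inequality holds with equality. The full rank assumption of~\cite{wu} is not needed.
\item As a by-product, we obtain an explicit bandwidth above which every fixed point is a \emph{global} minimum, provided the matrix that initializes ISM has an eigengap.
\end{itemize}

\noindent\textbf{Related Work.}
The earlier proofs of the ISM guarantee that we know of all go through the Hessian. Wu et al.~\cite{wu2,wu3} extend the argument of~\cite{wu} to a family of kernels along the same lines. ISM is an instance of the self-consistent field iteration, for which Canc\`es et al.~\cite{cances} derive the Hessian on the manifold of projectors and identify the part of it that the eigengap controls.

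Comparing function values under an eigengap is a known technique in other settings. Liu et al.~\cite[Theorem~2.8]{liu} use it to show that global minimizers of a Kohn--Sham energy are fixed points. The closest in mechanism to our proof are Tang et al.~\cite[Section~4]{tang}. For \emph{quadratic} functions of a projector, they weigh the eigengap of the gradient against the quadratic remainder, and they certify global optimality through a semidefinite relaxation. Ayral et al.~\cite{ayral} use an eigengap to certify global optimality for a particular quadratic cost after convexifying it.

Our individual tools are also known. The last step of our comparison is Ky Fan's minimum principle~\cite{fan}. The last two steps together are the curvature lemma of Vu and Lei~\cite[Lemma~4.2]{vu}; see also~\cite[Lemma~4.1]{tang}. Moving a group of eigenvalues by adding a multiple of their projector is called level shifting in quantum chemistry~\cite{saunders}. Passing from a local minimum to the 2nd order condition along a feasible curve is the textbook argument~\cite[Theorem~12.5]{nocedal}. What we add is the observation that the inequality of~\cite{wu} lets a level shift absorb the entire nonlinear remainder of the Gaussian cost near a fixed point. The proof below invokes none of the results just cited.

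\section{KDAC and the Iterative Spectral Method}

Let $x_1,\dots,x_n\in\mathbb{R}^d$ be the samples, let $\sigma>0$ be the bandwidth, and let $1\le q<d$. Put $A_{i,j}=(x_i-x_j)(x_i-x_j)^T$. KDAC updates its projection $W\in\mathbb{R}^{d\times q}$ by solving
\begin{subequations}\label{eq:problem}
\begin{align}
\text{Minimize:}\quad & F(W)=-\sum_{i,j}\gamma_{i,j}\,e^{-\Tr(W^TA_{i,j}W)/(2\sigma^2)},\\
\text{subject to:}\quad & W^TW=I.
\end{align}
\end{subequations}
The weights $\gamma_{i,j}$ encode the existing and the current clustering, and are held constant during this update. We allow them to be arbitrary real numbers. We write $\ip{A}{B}=\Tr(A^TB)$ and $\|A\|^2=\ip{A}{A}$, so that $\Tr(W^TA_{i,j}W)=\ip{A_{i,j}}{WW^T}$.

\medskip
\noindent\textbf{ISM Algorithm.}
The Lagrangian of \eqref{eq:problem} is
\[
\mathcal{L}(W,\Lambda)=F(W)-\tfrac12\Tr\big(\Lambda(W^TW-I)\big).
\]
For symmetric $\Lambda$, its gradient is $\nabla_W\mathcal{L}=\Phi(W)W-W\Lambda$, where $\Phi(W)$ is the symmetric matrix
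\[
\Phi(W)=\sum_{i,j}\frac{\gamma_{i,j}}{\sigma^2}\,e^{-\Tr(W^TA_{i,j}W)/(2\sigma^2)}A_{i,j}.
\]
Each step of ISM replaces $W$ by a matrix of orthonormal eigenvectors for the $q$ smallest eigenvalues of $\Phi(W)$.

\medskip
\noindent\textbf{Fixed Points.}
If $W^*$ is a fixed point, then $\Phi^*=\Phi(W^*)$ has an orthonormal eigenbasis $u_1,\dots,u_d$, with eigenvalues $\lambda_1,\dots,\lambda_d$, such that
\[
W^*=[u_1,\dots,u_q]
\qquad\text{and}\qquad
\delta:=\min_{k>q}\lambda_k-\max_{k\le q}\lambda_k\ \ge\ 0 .
\]
The number $\delta$ is the \emph{eigengap}. We set $\Lambda^*=\mathrm{diag}(\lambda_1,\dots,\lambda_q)$ and $P^*=W^*W^{*T}$.

\section{Optimality Guarantees}

\subsection{Local Optimality via a Level Shift}

The following statement contains \cite[Theorem~1]{wu}, which asserts the conditions \eqref{eq:conditions} under \eqref{eq:sigma} and the further assumption that $\Phi^*$ has full rank.

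\begin{theorem}\label{thm:main}
Let $W^*$ be a fixed point of ISM, and suppose that $\sigma$ satisfies
\begin{equation}\label{eq:sigma}
\sigma^2\delta\ \ge\ \sum_{i,j}\frac{|\gamma_{i,j}|}{\sigma^2}\,
e^{-\Tr(W^{*T}A_{i,j}W^*)/(2\sigma^2)}\,\Tr(A_{i,j}^TA_{i,j}).
\end{equation}
Then $W^*$ is a local minimum of \eqref{eq:problem}, and the 1st and 2nd order necessary conditions hold with multiplier $\Lambda^*$:
\begin{subequations}\label{eq:conditions}
\begin{align}
&\nabla_W\mathcal{L}(W^*,\Lambda^*)=0,\qquad \nabla_\Lambda\mathcal{L}(W^*,\Lambda^*)=0,\label{eq:first}\\
&\ip{Z}{\nabla^2_{WW}\mathcal{L}(W^*,\Lambda^*)Z}\ge0
\quad\text{whenever } Z^TW^*+W^{*T}Z=0.\label{eq:second}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
The argument rests on one lemma, which compares $W^*$ with another feasible point.

\begin{lemma}\label{lem:compare}
Let $W^TW=I$, and put $E=WW^T-P^*$ and $t_{i,j}=\ip{A_{i,j}}{E}/(2\sigma^2)$. If \eqref{eq:sigma} holds and $|t_{i,j}|\le1$ for all $i,j$, then $F(W)\ge F(W^*)$.
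\end{lemma}

To prove it, let $c_{i,j}=\gamma_{i,j}e^{-\ip{A_{i,j}}{P^*}/(2\sigma^2)}$. Then $\sigma^2\Phi^*=\sum c_{i,j}A_{i,j}$, and \eqref{eq:sigma} reads $\sum|c_{i,j}|\,\|A_{i,j}\|^2\le\sigma^4\delta$. We have
\begin{subequations}\label{eq:chain}
\begin{align}
F(W)-F(W^*)=\sum_{i,j}c_{i,j}\big(1-e^{-t_{i,j}}\big)
&\ \ge\ \sum_{i,j}c_{i,j}t_{i,j}-\sum_{i,j}|c_{i,j}|\,t_{i,j}^2\label{eq:a}\\
&\ \ge\ \tfrac12\ip{\Phi^*}{E}-\tfrac{\delta}{4}\|E\|^2\label{eq:b}\\
&\ =\ \tfrac12\ip{\Phi^*+\delta P^*}{E}\label{eq:c}\\
&\ \ge\ 0.\label{eq:d}
\end{align}
\end{subequations}
Line \eqref{eq:a} uses $|1-e^{-t}-t|\le t^2\sum_{m\ge2}1/m!\le t^2$ for $|t|\le1$. Line \eqref{eq:b} uses Cauchy--Schwarz, $t_{i,j}^2\le\|A_{i,j}\|^2\|E\|^2/(4\sigma^4)$, and then \eqref{eq:sigma}. Line \eqref{eq:c} uses $\|E\|^2=-2\ip{P^*}{E}$, which holds because $\|P^*+E\|^2=q=\|P^*\|^2$.

Line \eqref{eq:d} holds because the $q$ smallest eigenvalues of $\Phi^*$ remain the smallest when raised by $\delta$. Explicitly, let $\mu_k$ be the eigenvalue of $\Phi^*+\delta P^*$ at $u_k$, and let $\tau=\min_{k>q}\lambda_k$. Since $\Tr E=0$,
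\[
\ip{\Phi^*+\delta P^*}{E}=\sum_{k=1}^d(\mu_k-\tau)\,u_k^TEu_k .
\]
For $k\le q$, the factors $\lambda_k+\delta-\tau$ and $\|W^Tu_k\|^2-1$ are both nonpositive. For $k>q$, the factors $\lambda_k-\tau$ and $\|W^Tu_k\|^2$ are both nonnegative. This proves Lemma~\ref{lem:compare}.

\medskip
Every $t_{i,j}$ tends to $0$ as $W\to W^*$, so the lemma shows that $W^*$ is a local minimum. It remains to read off \eqref{eq:conditions}. Conditions \eqref{eq:first} are the equations $\Phi^*W^*=W^*\Lambda^*$ and $W^{*T}W^*=I$, which hold at any fixed point. For $Z$ as in \eqref{eq:second}, we have $(W^*+sZ)^T(W^*+sZ)=I+s^2Z^TZ$, so the curve
\[
W_s=(W^*+sZ)(I+s^2Z^TZ)^{-1/2}=W^*+sZ+O(s^2)
\]
is feasible. The smooth function $\mathcal{L}(\cdot,\Lambda^*)$ equals $F$ at feasible points and has zero gradient at $W^*$. Hence, as $s\to0$,
\[
0\ \le\ F(W_s)-F(W^*)=\tfrac{s^2}{2}\ip{Z}{\nabla^2_{WW}\mathcal{L}(W^*,\Lambda^*)Z}+o(s^2),
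\]
which gives \eqref{eq:second}.
\end{proof}

\subsection{Global Optimality for Large Bandwidth}

Theorem~\ref{thm:main} does not depend on this subsection, which records a further consequence of Lemma~\ref{lem:compare}. For large $\sigma$, the condition $|t_{i,j}|\le1$ holds on the whole feasible set. In addition, Inequality \eqref{eq:sigma}, both sides of which involve $W^*$, can be ensured by a condition on the data and weights alone. Define
\[
R=\max_{i,j}\|x_i-x_j\|,\qquad
M=\sum_{i,j}|\gamma_{i,j}|\,\|x_i-x_j\|^4,\qquad
B=\sum_{i,j}\gamma_{i,j}A_{i,j}.
\]
Up to scaling, $B$ is the matrix from which \cite{wu} computes the spectral initialization of ISM. Let $\delta_0$ be the difference between its $(q+1)$-st and $q$-th smallest eigenvalues.

\begin{corollary}\label{cor:global}
Let $W^*$ be a fixed point of ISM.
\begin{enumerate}
\item[(a)] If \eqref{eq:sigma} holds and $\sigma^2\ge R^2/2$, then $W^*$ is a global minimum of \eqref{eq:problem}.
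\item[(b)] If $\delta_0>0$ and $\sigma^2\ge2M/\delta_0$, then \eqref{eq:sigma} holds.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:global} gives the proof.

\section{Conclusions}

We have proved the optimality guarantee for ISM by comparing objective values. Near a fixed point, the cost is bounded below by an affine function of $WW^T$ with gradient $\frac12(\Phi^*+\delta P^*)$. This bound is attained at the fixed point, which also minimizes it over the feasible set. The fixed point is therefore a local minimum, and a global one when the kernel is wide enough. Like the theorem of Wu et al., these results concern fixed points and make no claim that the iteration reaches one.

\begin{thebibliography}{99}
\small

\bibitem{niu}
D.~Niu, J.~G. Dy, and M.~I. Jordan.
Iterative discovery of multiple alternative clustering views.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36(7):1340--1353, 2014.

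\bibitem{wu}
C.~Wu, S.~Ioannidis, M.~Sznaier, X.~Li, D.~Kaeli, and J.~G. Dy.
Iterative spectral method for alternative clustering.
In \emph{AISTATS}, PMLR 84:115--123, 2018. arXiv:1909.03441.

\bibitem{wu2}
C.~Wu, J.~Miller, Y.~Chang, M.~Sznaier, and J.~Dy.
Solving interpretable kernel dimension reduction.
In \emph{NeurIPS}, 2019. arXiv:1909.03093.

\bibitem{wu3}
C.~Wu, J.~Miller, Y.~Chang, M.~Sznaier, and J.~Dy.
Spectral non-convex optimization for dimension reduction with Hilbert-Schmidt independence criterion.
arXiv:1909.05097, 2019.

\bibitem{cances}
E.~Canc\`es, G.~Kemlin, and A.~Levitt.
Convergence analysis of direct minimization and self-consistent iterations.
arXiv:2004.09088, 2020.

\bibitem{liu}
X.~Liu, Z.~Wen, X.~Wang, M.~Ulbrich, and Y.~Yuan.
On the analysis of the discretized Kohn-Sham density functional theory.
arXiv:1402.5052, 2014.

\bibitem{tang}
T.~Tang, Y.~Khoo, Z.~Lai, and L.-H. Lim.
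Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time.
arXiv:2611.37748, 2026.

\bibitem{ayral}
T.~Ayral, E.~Canc\`es, F.~M. Faulstich, L.~Lin, and A.~Negre.
A quadratic Grassmann manifold optimization problem arising from quantum embedding methods.
arXiv:2603.17080, 2026.

\bibitem{fan}
K.~Fan.
On a theorem of Weyl concerning eigenvalues of linear transformations~I.
\emph{Proceedings of the National Academy of Sciences}, 35(11):652--655, 1949.

\bibitem{vu}
V.~Q. Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
\emph{Annals of Statistics}, 41(6):2905--2947, 2013. arXiv:1211.0373.

\bibitem{saunders}
V.~R. Saunders and I.~H. Hillier.
A ``level-shifting'' method for converging closed shell Hartree--Fock wave functions.
\emph{International Journal of Quantum Chemistry}, 7(4):699--705, 1973.

\bibitem{nocedal}
J.~Nocedal and S.~J. Wright.
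\emph{Numerical Optimization}. Springer, 1999.

\end{thebibliography}

\appendix
\section{Proof for Corollary~\ref{cor:global}}\label{app:global}

\begin{proof}
Every feasible $W$ satisfies
\begin{equation}\label{eq:range}
0\ \le\ \ip{A_{i,j}}{WW^T}=\|W^T(x_i-x_j)\|^2\ \le\ \|x_i-x_j\|^2=\|A_{i,j}\|.
\end{equation}

(a) Applying \eqref{eq:range} to $W$ and to $W^*$ gives $|t_{i,j}|\le R^2/(2\sigma^2)\le1$. Lemma~\ref{lem:compare} therefore applies to every feasible $W$.

(b) By \eqref{eq:range} and $0\le1-e^{-s}\le s$ for $s\ge0$, we have $|c_{i,j}-\gamma_{i,j}|\le|\gamma_{i,j}|\,\|A_{i,j}\|/(2\sigma^2)$. Hence $\|\sigma^2\Phi^*-B\|\le M/(2\sigma^2)$. Weyl's inequality states that the $k$-th smallest eigenvalues of two symmetric matrices differ by at most the operator norm of their difference, and so by at most its Frobenius norm. Taking $k=q$ and $k=q+1$ yields
\[
\sigma^2\delta\ \ge\ \delta_0-\frac{M}{\sigma^2}\ \ge\ \frac{M}{\sigma^2}.
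\]
The right-hand side of \eqref{eq:sigma} is at most $M/\sigma^2$, since each exponential in it is at most~$1$.
\end{proof}

\end{document}
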